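\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Gl}{GL}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ba}{\underline{\alpha}}
\newcommand{\bg}{\underline{\gamma}}

\title{Lin and Wimmer's rank-minimization identity holds for border rank over algebraically closed fields}
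\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lin and Wimmer conjectured a rank-minimization form of Roth's similarity theorem, and Shi, Zhang and Zhang recently disproved it.
We show that, over an algebraically closed field, the conjectured identity becomes true for all \(A,B,C\) when rank is replaced by border rank, and we give a formula for the common value of its two sides.
For complex matrices this decides when a given singular value of \(AX-XB-C\) can be made arbitrarily small.
Over the same fields, we determine all pairs \((A,B)\) for which the minimal rank and the border rank of \(AX-XB-C\) agree for every \(C\).
This extends the positive result of Ferrante and Wimmer.
\end{abstract}

\section{Introduction}

Let \(K\) be a field, and let \(A\in K^{m\times m}\), \(B\in K^{n\times n}\) and \(C\in K^{m\times n}\).
With the Sylvester equation
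\begin{equation}\label{eq:Sylvester}
AX-XB=C
\end{equation}
one associates the block matrices
\[
M_C=\begin{pmatrix}A&C\\0&B\end{pmatrix},
\qquad
M_0=\begin{pmatrix}A&0\\0&B\end{pmatrix}.
\]

\begin{theorem}[Roth \cite{Roth}]\label{thm:Roth}
Equation \eqref{eq:Sylvester} has a solution exactly when \(M_C\) and \(M_0\) are similar.
\end{theorem}

Lin and Wimmer \cite{LW} proved a rank-minimization version of Roth's companion theorem on \(AX-YB=C\).
They expected Theorem~\ref{thm:Roth} to extend in the same way.

\begin{conjecture}[Lin and Wimmer \cite{LW}]\label{con:LW}
For all \(A,B,C\),
\begin{equation}\label{eq:LW}
\min_{X\in K^{m\times n}}\rank(AX-XB-C)
=
\min_{P\in\Gl(m+n,K)}\rank(PM_C-M_0P).
\end{equation}
\end{conjecture}

Ferrante and Wimmer \cite{FW} confirmed \eqref{eq:LW} over \(\mathbb C\) under restrictions on the common eigenvalues of \(A\) and \(B\).
Shi, Zhang and Zhang \cite{SZZ} then showed that it fails in general. For
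\begin{equation}\label{eq:SZZ}
A=B=J_2(0)\oplus J_1(0),\qquad C=\diag(1,0,1),
\end{equation}
the left-hand side is \(2\) and the right-hand side is \(1\).

Our starting point is that the residual in this example comes arbitrarily close to rank one.
Indeed,
\[
X=\begin{pmatrix}0&0&0\\1&0&0\\\varepsilon^{-1}&0&0\end{pmatrix}
\qquad\text{gives}\qquad
AX-XB-C=-\begin{pmatrix}0&0&0\\0&1&0\\0&\varepsilon^{-1}&1\end{pmatrix},
\]
and the last matrix has rank one once its \((2,3)\) entry is changed from \(0\) to \(\varepsilon\).
It is natural to ask whether every counterexample behaves in this way, and what the least rank is that the residual can approach.
Borrowing a term from the theory of tensors \cite{BLR}, we call this number the \emph{border rank} of the residual.

This note answers both questions for algebraically closed fields.
We prove in Theorem~\ref{thm:main} that the border-rank versions of the two sides of \eqref{eq:LW} always agree, and that their value is
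\begin{equation}\label{eq:formula}
\max_{\lambda\in K,\ k\ge1}
\left\lceil
\frac{\rank(M_C-\lambda I)^k-\rank(M_0-\lambda I)^k}{k}
\right\rceil .
\end{equation}
No spectral hypothesis is needed.
Thus the border rank of the residual is determined by the similarity classes of \(M_C\) and \(M_0\), and Roth's theorem is the case of border rank zero.
We deduce that, for fixed \(A\) and \(B\), identity \eqref{eq:LW} holds generically on each level set of its right-hand side (Corollary~\ref{cor:generic}).
We also show that minimal rank and border rank agree for every \(C\) if and only if each common eigenvalue is semisimple or nonderogatory for at least one of \(A\) and \(B\) (Corollary~\ref{cor:FW}).

The closest earlier results that we know on such limits concern jets of determinantal varieties \cite{KS,Docampo}.
If \(A\) and \(B\) are nilpotent and all their Jordan blocks have one size \(a\), Lemma~\ref{lem:coordinates} turns our problem into one about matrices over \(K[t]/(t^a)\).
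These have a Smith form, and over \(\mathbb C\) the limits can be read off from Docampo's description of orbit closures \cite[Theorem~B]{Docampo}.
This normal form is not available for blocks of unequal sizes.
We use instead a variety that Kraft and Procesi \cite{KP} introduced to study closures of conjugacy classes.

\section{Background and quoted results}\label{sec:background}

From now on \(K\) is algebraically closed, of any characteristic, and a bar denotes Zariski closure.
As in \cite{SZZ}, we write \(\alpha=\alpha(A,B,C)\) and \(\gamma=\gamma(A,B,C)\) for the left- and right-hand sides of \eqref{eq:LW}.
For an integer \(r\ge0\), put
\begin{align*}
\cS_r=\cS_r(A,B)&=\{AX-XB+R:\ X,R\in K^{m\times n},\ \rank R\le r\},\\
\cT_r=\cT_r(A,B)&=\{P^{-1}M_0P+R:\ P\in\Gl(m+n,K),\ \rank R\le r\}.
\end{align*}
Then \(\alpha\le r\) means \(C\in\cS_r\), and \(\gamma\le r\) means \(M_C\in\cT_r\).
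The corresponding \emph{border ranks} are
\[
\ba(A,B,C)=\min\{r:C\in\overline{\cS_r}\},
\qquad
\bg(A,B,C)=\min\{r:M_C\in\overline{\cT_r}\}.
\]
The identity
\begin{equation}\label{eq:shear}
\begin{pmatrix}I&X\\0&I\end{pmatrix}M_C\begin{pmatrix}I&X\\0&I\end{pmatrix}^{-1}=M_{C-AX+XB}
\end{equation}
gives the known inequality \(\gamma\le\alpha\) \cite[Lemma~1.4]{FW}.

\begin{remark}\label{rem:singular}
The sets \(\cS_r\) and \(\cT_r\) are constructible by Chevalley's theorem.
For \(K=\mathbb C\), their Zariski and Euclidean closures therefore coincide.
Let \(\sigma_1\ge\sigma_2\ge\cdots\) denote singular values, continued by zeros.
By the Eckart--Young theorem, the spectral-norm distances from \(C\) to \(\cS_r\) and from \(M_C\) to \(\cT_r\) are
\[
\inf_X\sigma_{r+1}(AX-XB-C)
\qquad\text{and}\qquad
\inf_P\sigma_{r+1}(M_C-P^{-1}M_0P).
\]
These vanish exactly when \(\ba\le r\) and \(\bg\le r\), respectively.
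We use \(M_C-P^{-1}M_0P\) because \(PM_C-M_0P\), which has the same rank, can be made small by scaling \(P\).
\end{remark}

For \(\lambda\in K\) and \(k\ge1\), set
\[
d_{\lambda,k}=d_{\lambda,k}(A,B,C)=\rank(M_C-\lambda I)^k-\rank(M_0-\lambda I)^k .
\]
The upper right block of \(M_C^k\) is
\[
\Delta_k(C)=\sum_{l=0}^{k-1}A^lCB^{k-1-l},
\]
and it induces a linear map
\[
\delta_k:\ \ker B^k\longrightarrow K^m/A^kK^m .
\]
A vector \(v\in K^n\) is the lower part of a vector in \(\ker M_C^k\) precisely when \(v\in\ker\delta_k\).
Hence \(\dim\ker M_C^k=\dim\ker A^k+\dim\ker\delta_k\), that is,
\begin{equation}\label{eq:delta}
d_{0,k}=\rank\delta_k .
\end{equation}
Applying this to \(A-\lambda I\) and \(B-\lambda I\), we see that \(d_{\lambda,k}\ge0\), and that \(d_{\lambda,k}=0\) unless \(\lambda\) is a common eigenvalue of \(A\) and \(B\).

We need the following classical facts; see \cite[Chapter~VIII]{Gantmacher}.

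\begin{proposition}\label{prop:classical}
If \(A\) and \(B\) have disjoint spectra, the operator \(X\mapsto AX-XB\) is bijective.
If they are nilpotent with Jordan blocks of sizes \(a_1,\dots,a_p\) and \(b_1,\dots,b_q\), its kernel has dimension \(\sum_{i,j}\min\{a_i,b_j\}\).
\end{proposition}

An eigenvalue is \emph{semisimple} if all its Jordan blocks have size one, and \emph{nonderogatory} if it has a single Jordan block.
The next theorem is quoted for comparison only; it will follow from Corollary~\ref{cor:FW}.

\begin{theorem}[{\cite[Theorem~1.5]{FW}}]\label{thm:FW}
Let \(K=\mathbb C\). Then \(\alpha=\gamma\) for every \(C\) in each of the following cases:
\begin{enumerate}[label=\textup{(\roman*)}]
\item every common eigenvalue is nonderogatory for \(A\) or for \(B\);
\item every common eigenvalue is semisimple for both \(A\) and \(B\).
\end{enumerate}
\end{theorem}

\section{The border-rank identity}\label{sec:main}

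We first reduce to nilpotent matrices.
Replacing \((A,B,C)\) by \((SAS^{-1},TBT^{-1},SCT^{-1})\) changes none of the numbers defined above.
So we may assume that \(A=\bigoplus_\lambda A_\lambda\) and \(B=\bigoplus_\lambda B_\lambda\), where \(A_\lambda\) and \(B_\lambda\) have the single eigenvalue \(\lambda\).
For a common eigenvalue \(\lambda\), let \(C_\lambda\) be the block of \(C\) in the rows of \(A_\lambda\) and the columns of \(B_\lambda\).

\begin{lemma}\label{lem:reduction}
We have \(C\in\cS_r(A,B)\) if and only if \(C_\lambda\in\cS_r(A_\lambda-\lambda I,B_\lambda-\lambda I)\) for every common eigenvalue \(\lambda\).
Moreover, for each such \(\lambda\),
\[
d_{\lambda,k}(A,B,C)=d_{0,k}(A_\lambda-\lambda I,B_\lambda-\lambda I,C_\lambda).
\]
\end{lemma}

\begin{proof}
Subtracting \(\lambda I\) from both coefficients does not change the Sylvester operator.
Necessity now follows by passing to submatrices.

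By Proposition~\ref{prop:classical}, adding a suitable \(AX-XB\) alters the remaining blocks of \(C\) in any prescribed way and leaves the blocks \(C_\lambda\) fixed.
Suppose that \(C_\lambda=A_\lambda X_\lambda-X_\lambda B_\lambda+U_\lambda Y_\lambda\), where \(U_\lambda\) has \(r\) columns.
Stack the \(U_\lambda\) into \(U\in K^{m\times r}\) and place the \(Y_\lambda\) side by side in \(Y\in K^{r\times n}\), with zero blocks for the other eigenvalues.
Then \(C-UY\in\cS_0\), so \(C\in\cS_r\).

For the last assertion, \eqref{eq:shear} allows us to assume that the remaining blocks of \(C\) vanish.
Then \(M_C\) and \(M_0\) split into direct sums indexed by the eigenvalues, and only the summand indexed by \(\lambda\) contributes to \(d_{\lambda,k}\).
\end{proof}

Thus \(\cS_r\) is the product of an affine space and the sets \(\cS_r\) of finitely many nilpotent pairs.
Its closure is the product of the closures, and it is closed exactly when every factor is closed.

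In the nilpotent case we use the following notation. Let
\begin{equation}\label{eq:nilpotent}
A=\bigoplus_{i=1}^pJ_{a_i}(0),\quad
B=\bigoplus_{j=1}^qJ_{b_j}(0),\qquad
a_1\ge\dots\ge a_p,\quad b_1\ge\dots\ge b_q,
\end{equation}
with upper triangular Jordan blocks, and put \(\mu_{ij}=\min\{a_i,b_j\}\).
Let \(e_i\) be the unit row vector at the first position of the \(i\)th block of \(A\).
Let \(f_j\) be the unit column vector at the last position of the \(j\)th block of \(B\).
Partition \(C=(C_{ij})\) conformally, and define
\begin{equation}\label{eq:cijk}
c_{ijk}(C)=e_iA^{a_i-k}\Delta_k(C)B^{b_j-k}f_j=\sum_{l=1}^k(C_{ij})_{a_i-k+l,\,l}
\qquad(1\le k\le\mu_{ij}).
\end{equation}
Let \(\cE\) be the vector space of \(p\times q\) arrays whose \((i,j)\) entry lies in \(K[t]/(t^{\mu_{ij}})\), and define \(\pi:K^{m\times n}\to\cE\) by
\[
\pi(C)_{ij}=\sum_{k=1}^{\mu_{ij}}c_{ijk}(C)\,t^{k-1}.
\]
A \emph{lift} of \(\xi\in\cE\) is a matrix over \(K[[t]]\) that reduces entrywise to \(\xi\).
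Let \(\cE_r\) be the set of arrays having a lift of rank at most \(r\).

\begin{lemma}\label{lem:coordinates}
In the situation \eqref{eq:nilpotent}, the linear map \(\pi\) is surjective and \(\cS_r=\pi^{-1}(\cE_r)\).
Consequently \(\overline{\cS_r}=\pi^{-1}(\overline{\cE_r})\).
\end{lemma}

\begin{proof}
The forms \(c_{ijk}\) involve disjoint sets of entries of \(C\), so \(\pi\) is surjective.
They vanish on \(\cS_0\), because \(\Delta_k(AX-XB)=A^kX-XB^k\), \(e_iA^{a_i}=0\) and \(B^{b_j}f_j=0\).
By Proposition~\ref{prop:classical}, \(\cS_0\) has codimension \(\sum\mu_{ij}=\dim\cE\).
Hence \(\ker\pi=\cS_0\).

For a column \(u\) and a row \(w\), formula \eqref{eq:cijk} gives \(\pi(uw)_{ij}=u_i(t)w_j(t)\bmod t^{\mu_{ij}}\), where
\[
u_i(t)=\sum_{l=0}^{a_i-1}(e_iA^{a_i-1-l}u)\,t^l,
\qquad
w_j(t)=\sum_{l=0}^{b_j-1}(wB^{b_j-1-l}f_j)\,t^l .
\]
These are arbitrary polynomials of degrees less than \(a_i\) and \(b_j\).
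A matrix over the principal ideal domain \(K[[t]]\) has rank at most \(r\) if and only if it is a sum of \(r\) products of a column and a row.
So \(\pi\) maps the matrices of rank at most \(r\) onto \(\cE_r\), and the lemma follows.
\end{proof}

Fix an integer \(N\ge2\).
By a \emph{chain} we mean vector spaces \(V_0=0,V_1,\dots,V_N\) together with linear maps \(x_k:V_k\to V_{k+1}\) and \(y_k:V_{k+1}\to V_k\), \(0\le k<N\), such that
\begin{equation}\label{eq:chain}
y_kx_k=x_{k-1}y_{k-1}\qquad(1\le k<N).
\end{equation}
We write \(x^l\) and \(y^l\) for composites of \(l\) consecutive maps.
Let \(\cZ_r\) be the affine variety of all chains on the spaces \(V_k=K^{rk}\).
The \emph{standard chain} with these dimensions has
\[
V_k=\bigl(K[t]/(t^k)\bigr)^r,\qquad
x_k=\text{multiplication by }t,\qquad
y_k=\text{reduction modulo }t^k .
\]

In characteristic zero the next lemma is contained in the work of Kraft and Procesi \cite{KP}.
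We include a proof valid in every characteristic.
It is a dimension count of the kind used for moment maps of quivers in \cite{CB}.

\begin{lemma}\label{lem:KP}
The chains isomorphic to the standard chain are dense in \(\cZ_r\).
\end{lemma}

\begin{proof}
We may assume \(r\ge1\). We first show that \(\cZ_r\) is irreducible. Put
\[
D=r^2\sum_{k=1}^{N-1}k(k+1),\qquad g=r^2\sum_{k=1}^{N-1}k^2 .
\]
The tuples \(x=(x_k)\) and \(y=(y_k)\) each range over a space of dimension \(D\), and \eqref{eq:chain} consists of \(g\) scalar equations.
So every irreducible component of \(\cZ_r\) has dimension at least
\begin{equation}\label{eq:lower}
2D-g=D+\tfrac12r^2N(N-1).
\end{equation}

Fix \(x\).
Let \(\End(x)\) be the space of tuples \((z_1,\dots,z_N)\) with \(z_k\in\End(V_k)\) and \(x_kz_k=z_{k+1}x_k\).
Let \(\End_0(x)\) be the kernel, and \(H_x\) the image, of the map \(z\mapsto z_N\) on \(\End(x)\).
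The tuples \(y\) with \((x,y)\in\cZ_r\) form the kernel of the linear map
\[
\ell_x(y)=(y_kx_k-x_{k-1}y_{k-1})_{1\le k<N}.
\]
For any tuple \(z\) with \(z_N=0\),
\[
\sum_{k=1}^{N-1}\tr\bigl(z_k(y_kx_k-x_{k-1}y_{k-1})\bigr)
=\sum_{k=1}^{N-1}\tr\bigl((x_kz_k-z_{k+1}x_k)y_k\bigr).
\]
Thus the annihilator of the image of \(\ell_x\) is \(\End_0(x)\), and
\[
\dim\ker\ell_x=D-g+\dim\End_0(x).
\]
The orbit of \(x\) under \(\prod_{k=1}^N\Gl(V_k)\) has dimension \(g+r^2N^2-\dim\End(x)\).
Therefore the part of \(\cZ_r\) lying over this orbit has dimension
\begin{equation}\label{eq:stratum}
D+r^2N^2-\dim H_x .
\end{equation}

Let \(F_k=x^{N-k}V_k\), so that \(0=F_0\subseteq F_1\subseteq\dots\subseteq F_N=V_N\).
We claim that \(H_x\) consists of all endomorphisms of \(V_N\) preserving every \(F_k\).
One inclusion is clear.
For the other, choose inductively a complement \(V_k'\) of \(\ker x^{N-k}\) in \(V_k\) that contains \(x_{k-1}V'_{k-1}\).
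Then \(x^{N-k}\) identifies \(V'_k\) with \(F_k\).
An endomorphism preserving all \(F_k\) thus acts on each \(V'_k\).
Extending it by zero on \(\ker x^{N-k}\) gives an element of \(\End(x)\), which proves the claim.

Put \(s_k=\dim F_k/F_{k-1}\). Since \(\sum_{k=1}^N s_k=rN\), we obtain
\[
\dim H_x=\frac12\Bigl(r^2N^2+\sum_{k=1}^Ns_k^2\Bigr)\ge\frac12r^2N(N+1).
\]
Equality holds only if all \(s_k\) equal \(r\), that is, only if all \(x_k\) are injective.
So \eqref{eq:stratum} is smaller than \eqref{eq:lower} whenever some \(x_k\) is not injective.
There are only finitely many orbits of tuples \(x\), since these are representations of a quiver of type \(A\) \cite{Gabriel}.
It follows that the open subset of \(\cZ_r\) on which all \(x_k\) are injective meets every component.
For injective \(x\) we have \(\End_0(x)=0\), so this subset is a vector bundle over an open subset of \(K^D\).
Hence \(\cZ_r\) is irreducible.

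The chains with all \(x_k\) injective and all \(y_k\) surjective now form a dense open subset, since the standard chain is one of them.
Take such a chain, and let \(\tau=x_{N-1}y_{N-1}\in\End(V_N)\).
By \eqref{eq:chain}, \(\tau^{N-k}=x^{N-k}y^{N-k}\), which has rank \(rk\) for \(0\le k\le N\).
We may therefore identify \(V_N\) with \((K[t]/(t^N))^r\) so that \(\tau\) is multiplication by \(t\).
The surjection \(y^{N-k}:V_N\to V_k\) has kernel \(\ker\tau^{N-k}=t^kV_N\).
This identifies \(V_k\) with \((K[t]/(t^k))^r\) and each \(y_k\) with reduction.
Finally, \eqref{eq:chain} gives \(x_ky^{N-k}=y^{N-k-1}\tau\), so \(x_k\) is multiplication by \(t\).
\end{proof}

\begin{theorem}\label{thm:main}
Let \(K\) be algebraically closed.
For all \(A,B,C\) and every integer \(r\ge0\), the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(C\in\overline{\cS_r}\);
\item \(M_C\in\overline{\cT_r}\);
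\item \(d_{\lambda,k}\le rk\) for all \(\lambda\in K\) and all \(k\ge1\).
\end{enumerate}
Consequently,
\begin{equation}\label{eq:main}
\max_{\lambda,k}\left\lceil\frac{d_{\lambda,k}}{k}\right\rceil
=\ba=\bg\le\gamma\le\alpha .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:shear}, the affine map \(C\mapsto M_C\) sends \(\cS_r\) into \(\cT_r\). So (i) implies (ii).

Let \(M=M'+R\), where \(M'\) is similar to \(M_0\) and \(\rank R\le r\). Then
\[
(M-\lambda I)^k-(M'-\lambda I)^k=\sum_{l=0}^{k-1}(M-\lambda I)^lR\,(M'-\lambda I)^{k-1-l}.
\]
Hence \(\rank(M-\lambda I)^k\le\rank(M_0-\lambda I)^k+rk\).
This is a closed condition on \(M\), so it holds on \(\overline{\cT_r}\). Thus (ii) implies (iii).

Now assume (iii).
By Lemmas~\ref{lem:reduction} and~\ref{lem:coordinates}, we may assume \eqref{eq:nilpotent}, and we must show that \(\pi(C)\in\overline{\cE_r}\).
Take \(N=m+n\). Define a polynomial map
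\[
\Phi:\ \cZ_r\times\prod_{i=1}^pV_{a_i}^*\times\prod_{j=1}^qV_{b_j}\longrightarrow\cE,
\qquad
\Phi(x,y,\varphi,v)_{ij}=\sum_{k=1}^{\mu_{ij}}\varphi_i\bigl(x^{a_i-k}y^{b_j-k}v_j\bigr)\,t^{k-1}.
\]
Here \(v_j\) is carried down from \(V_{b_j}\) to \(V_k\), and then up to \(V_{a_i}\).
The value of \(\Phi\) is unaffected by changes of bases in the \(V_k\).
We show that the image of \(\Phi\) lies in \(\overline{\cE_r}\) and contains \(\pi(C)\).

Consider first the standard chain.
Each \(v_j\) is then a polynomial column \(v_j(t)\) of length \(r\).
Each \(\varphi_i\) sends \(z\) to the coefficient of \(t^{a_i-1}\) in \(u_i(t)z\), for some polynomial row \(u_i(t)\) of length \(r\).
So \(\varphi_i(x^{a_i-k}y^{b_j-k}v_j)\) is the coefficient of \(t^{k-1}\) in \(u_i(t)v_j(t)\).
The value of \(\Phi\) therefore has the lift \((u_i(t)v_j(t))_{ij}\), whose rank is at most \(r\).
By Lemma~\ref{lem:KP}, \(\Phi\) maps a dense subset of its domain into \(\cE_r\).
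Hence its whole image lies in \(\overline{\cE_r}\).

Next we construct a chain from \(C\).
The spaces \(K^m/A^kK^m\) form a chain in which \(x_k\) is induced by \(A\) and \(y_k\) is the natural projection.
The identities
\[
\Delta_{k+1}(C)=A\Delta_k(C)+CB^k=\Delta_k(C)B+A^kC
\]
give, with \(\delta_0=0\),
\begin{equation}\label{eq:intertwine}
x_k\delta_k(v)=\delta_{k+1}(v)\quad(v\in\ker B^k),
\qquad
y_k\delta_{k+1}(v)=\delta_k(Bv)\quad(v\in\ker B^{k+1}).
\end{equation}
So the images \(W_k\) of the maps \(\delta_k\) form a subchain.
By \eqref{eq:delta} and (iii), \(\dim W_k\le rk\).
Choose spaces \(W'_k\) such that \(V_k=W_k\oplus W'_k\) has dimension exactly \(rk\), and extend all the maps \(x\) and \(y\) by zero on the spaces \(W'_k\).
The relations \eqref{eq:chain} still hold, so after choosing bases we have a point of \(\cZ_r\).

Put \(v_j=\delta_{b_j}(f_j)\in W_{b_j}\).
Since \(e_iA^{a_i}=0\), the row \(e_i\) defines a linear form on \(W_{a_i}\subseteq K^m/A^{a_i}K^m\).
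Let \(\varphi_i\) be its extension by zero on \(W'_{a_i}\).
By \eqref{eq:intertwine}, \(y^{b_j-k}v_j=\delta_k(B^{b_j-k}f_j)\), and therefore
\[
\varphi_i\bigl(x^{a_i-k}y^{b_j-k}v_j\bigr)=e_iA^{a_i-k}\Delta_k(C)B^{b_j-k}f_j=c_{ijk}(C).
\]
Thus \(\Phi(x,y,\varphi,v)=\pi(C)\), which proves (i).
\end{proof}

\begin{remark}
The equations \eqref{eq:chain} are the relations of a preprojective algebra of type \(A\).
That invariant subspaces of nilpotent operators give modules over such algebras is known; see Ringel and Zhang \cite{RZ}.
The point of the proof is that condition (iii) is exactly what is needed to enlarge the chain \((W_k)\) to a point of \(\cZ_r\).
\end{remark}

By Remark~\ref{rem:singular}, the complex case can be stated without reference to the Zariski topology.

\begin{corollary}\label{cor:complex}
For complex matrices \(A,B,C\) and every \(r\ge0\),
\[
\inf_X\sigma_{r+1}(AX-XB-C)=0
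\quad\Longleftrightarrow\quad
\inf_P\sigma_{r+1}(M_C-P^{-1}M_0P)=0,
\]
and both hold if and only if \(r\) is at least the number \eqref{eq:formula}.
In particular, both hold for \(r=\gamma(A,B,C)\).
\end{corollary}

\begin{example}
Let \(K=\mathbb C\), \(B=A\) and \(C=I\).
For a single block \(J=J_a(0)\) we have \(\Delta_k(I)=kJ^{k-1}\).
This is zero for \(k>a\).
For \(k\le a\) it maps \(\ker J^k\) onto \(\ker J\), which lies in the range of \(J^k\) unless \(k=a\).
By \eqref{eq:delta}, \(d_{\lambda,k}(A,A,I)\) is therefore the number of blocks \(J_k(\lambda)\) in the Jordan form of \(A\).
Hence
\[
\inf_X\sigma_{r+1}(AX-XA-I)=0
\]
if and only if each block \(J_k(\lambda)\) occurs at most \(rk\) times in \(A\).
In particular, no value of \(k\) can be omitted from Theorem~\ref{thm:main}(iii).
\end{example}

\section{Comparison of rank and border rank}\label{sec:comparison}

By \eqref{eq:main}, every counterexample to Conjecture~\ref{con:LW} lies in \(\overline{\cS_r}\setminus\cS_r\) for \(r=\gamma\).
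We now use this to locate the counterexamples.
Let \(a_1(\lambda)\ge a_2(\lambda)\ge\cdots\) and \(b_1(\lambda)\ge b_2(\lambda)\ge\cdots\) be the sizes of the Jordan blocks of \(A\) and \(B\) at \(\lambda\), continued by zeros.

\begin{proposition}\label{prop:codim}
The variety \(\overline{\cS_r}\) is irreducible, and its codimension in \(K^{m\times n}\) is
\[
\sum_{\lambda}\ \sum_{i,j>r}\min\{a_i(\lambda),b_j(\lambda)\}.
\]
\end{proposition}

\begin{proof}
The set \(\cS_r\) is the image of an affine space under \((X,U,Y)\mapsto AX-XB+UY\), so its closure is irreducible.
By Lemmas~\ref{lem:reduction} and~\ref{lem:coordinates}, it remains to show that \(\overline{\cE_r}\) has codimension \(\sum_{i,j>r}\mu_{ij}\) in the situation \eqref{eq:nilpotent}.
This is clear if \(r=0\) or \(r\ge\min\{p,q\}\).

Otherwise, let \(\mathcal U\subseteq\cE\) be the open set of arrays whose leading \(r\times r\) block is invertible at \(t=0\).
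It meets the irreducible set \(\cE_r\), so \(\cE_r\cap\mathcal U\) is dense in \(\cE_r\).
A lift \(L\) of an element of \(\mathcal U\), partitioned after \(r\) rows and columns, has rank at most \(r\) exactly when
\[
L_{22}=L_{21}L_{11}^{-1}L_{12}.
\]
For \(i,j>r\), the entry of the right-hand side at position \((i,j)\) of \(L\) involves only positions \((i',j')\) with \(i'\le i\) and \(j'\le j\).
At these positions \(\mu_{i'j'}\ge\mu_{ij}\), so the class of that entry modulo \(t^{\mu_{ij}}\) does not depend on the lift.
Thus \(\cE_r\cap\mathcal U\) is the graph of a regular map that expresses the lower right block through the other three.
Its codimension is \(\sum_{i,j>r}\mu_{ij}\).
\end{proof}

\begin{corollary}\label{cor:generic}
Let \(K\) be algebraically closed. Fix \(A\), \(B\) and \(r\), and suppose that \(\mathcal G_r=\{C:\gamma(A,B,C)=r\}\) is nonempty.
Then \(\overline{\mathcal G_r}=\overline{\cS_r}\), and \(\alpha=\gamma=r\) on a dense open subset of this irreducible variety.
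\end{corollary}

\begin{proof}
By \eqref{eq:main}, \(\mathcal G_r\subseteq\overline{\cS_r}\).
If \(r=0\), then \(\mathcal G_0=\cS_0\) and we are done.
Let \(r\ge1\).
Some \(C\) has \(\alpha\ge r\), so Lemmas~\ref{lem:reduction} and~\ref{lem:coordinates} give a \(\lambda\) with \(a_r(\lambda)>0\) and \(b_r(\lambda)>0\).
By Proposition~\ref{prop:codim}, \(\overline{\cS_{r-1}}\) is a proper subvariety of \(\overline{\cS_r}\).
Being constructible, \(\cS_r\setminus\overline{\cS_{r-1}}\) therefore contains a dense open subset of \(\overline{\cS_r}\).
On this subset, \(r\le\ba\le\gamma\le\alpha\le r\).
\end{proof}

Over \(\mathbb C\), then, every counterexample to Conjecture~\ref{con:LW} can be removed by an arbitrarily small change of \(C\) that leaves \(A\), \(B\) and \(\gamma\) unchanged.

\begin{theorem}\label{thm:closed}
Let \(K\) be algebraically closed and let \(r\ge1\).
The set \(\cS_r(A,B)\) is closed if and only if each common eigenvalue, for at least one of \(A\) and \(B\), is semisimple or has geometric multiplicity at most \(r\).
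For \(K=\mathbb C\), this is also equivalent to \(\inf_X\sigma_{r+1}(AX-XB-C)\) being attained for every \(C\).
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:reduction} and~\ref{lem:coordinates}, we may assume \eqref{eq:nilpotent} and consider \(\cE_r\).
If \(\min\{p,q\}\le r\), then \(\cE_r=\cE\).
If \(a_1=1\) or \(b_1=1\), then \(\cE=K^{p\times q}\) and \(\cE_r\) is the set of matrices of rank at most \(r\).
In both cases \(\cE_r\) is closed.

Suppose instead that \(p,q\ge r+1\) and \(a_1,b_1\ge2\).
Put \(s=r+1\) and \(h=\mu_{ss}\).
Let \(\xi\in\cE\) have leading \(s\times s\) block
\[
\diag(t,1,\dots,1,t^{h-1})
\]
and zeros elsewhere.
Consider the leading \(s\times s\) block of any lift of \(\xi\).
Since \(\mu_{11}\ge2\), its diagonal entries have orders exactly \(1,0,\dots,0,h-1\) in \(t\).
Its other entries have order at least \(h\).
In the expansion of its determinant, the diagonal term has order \(h\) and every other term has order at least \(2h\).
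The determinant is thus nonzero, and \(\xi\notin\cE_r\).

Assume that \(h=a_s\), so that \(\mu_{s1}=h\).
For \(\varepsilon\in K\setminus\{0\}\), let \(\xi_\varepsilon\) be obtained by adding \(\varepsilon\) to the \((1,s)\) entry of \(\xi\).
It has a lift which, after a permutation of rows and columns, is the direct sum of a zero block, \(I_{r-1}\) and the rank-one matrix
\[
\begin{pmatrix}t&\varepsilon\\ \varepsilon^{-1}t^h&t^{h-1}\end{pmatrix}.
\]
Hence \(\xi_\varepsilon\in\cE_r\) for all \(\varepsilon\ne0\), and \(\xi\in\overline{\cE_r}\).
If \(h=b_s\), perturb the \((s,1)\) entry instead.
In either case \(\cE_r\) is not closed.

Finally, over \(\mathbb C\) the infimum is attained exactly when \(C\) has a nearest point in \(\cS_r\), by Remark~\ref{rem:singular}.
This happens for every \(C\) if and only if \(\cS_r\) is closed.
\end{proof}

\begin{corollary}\label{cor:FW}
Let \(K\) be algebraically closed.
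Then \(\alpha(A,B,C)=\ba(A,B,C)\) for every \(C\) if and only if each common eigenvalue is semisimple or nonderogatory for at least one of \(A\) and \(B\).
In that case both sides of \eqref{eq:LW} equal \eqref{eq:formula} for every \(C\).
\end{corollary}

\begin{proof}
The equality \(\alpha=\ba\) holds for every \(C\) exactly when all the sets \(\cS_r\) are closed.
The set \(\cS_0\) is a subspace, and the condition of Theorem~\ref{thm:closed} for \(r=1\) implies the condition for every larger \(r\).
The last assertion follows from \eqref{eq:main}.
\end{proof}

\begin{remark}
Corollary~\ref{cor:FW} contains both cases of Theorem~\ref{thm:FW}.
It requires semisimplicity for only one of the two matrices, and it lets the alternative vary with the eigenvalue.
It also covers the cases treated in \cite[Section~4]{SZZ}, when the field is algebraically closed.
We do not claim that its hypothesis is necessary for \eqref{eq:LW} itself.
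The smallest pair excluded by it is the pair in \eqref{eq:SZZ}.
There \(\pi(C)=\diag(t,1)\), which is the first instance of the array \(\xi\) in the proof of Theorem~\ref{thm:closed}.
\end{remark}

\section{Conclusion}

Over an algebraically closed field, the two minimization problems of Lin and Wimmer have the same border rank, given by \eqref{eq:formula}.
Their conjecture can fail only because the sets \(\cS_r\) need not be closed, and Theorem~\ref{thm:closed} says exactly when they are closed.

For real data, the approximating matrices \(X\) provided by our proof may be complex.
Taking real parts shows that \(\sigma_{2r+1}(AX-XB-C)\) can be made arbitrarily small with real \(X\), where \(r\) is the number \eqref{eq:formula} computed over \(\mathbb C\).
We do not know whether the same is always true of \(\sigma_{r+1}\).

\end{document}
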